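\documentclass[aps,pra,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Bounded lifetime regret in quantum-accessible episodic Markov environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learning agent pays for exploration with regret, the reward it forgoes relative to optimal behavior. We show that for a quantum agent this price can stay bounded forever. We consider episodic Markov decision processes with $S$ states, $A$ actions and $M$ steps, which can be run coherently, forwards and backwards, on a superposition of policies. Every episode is charged the expected suboptimality of its policy. We construct an agent whose regret, summed over an infinite lifetime, is $O(S^9A^3M^7\log(SAM))$. The bound involves neither the number of episodes nor any reward gap or transition probability, whereas earlier quantum bounds grow at least logarithmically with time. We also identify the role of observation. If a tester keeps an exact count of the policies used, the optimal expected regret is logarithmic in time, although bounded regret remains possible at any fixed confidence. Finally, the states must be visible: with three hidden states and one unknown parameter, the lifetime regret can be exponential in $M$.
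\end{abstract}
\maketitle

\textit{Introduction.--}
In reinforcement learning (RL), an agent discovers good behavior only by trying behavior which may be bad. The reward lost in $T$ episodes, or epochs, is its \emph{regret}. For classical agents in finite Markov decision processes, the worst-case regret grows as $\sqrt T$ \cite{Jaksch,Azar}. Even in a fixed two-action environment, a reliable learner must keep returning to the worse action, in case its earlier samples were unlucky \cite{LaiRobbins}.

Dunjko, Taylor and Briegel \cite{DTB} formulated RL for agents and environments which interact quantum-mechanically. They defined the history of such an interaction through a third party, the \emph{tester}, and showed that a tester which records everything leaves no room for better learning. They then obtained an improvement in deterministic, luck-favoring settings. Their agent explores during an initial untested period and is rated afterwards. For stochastic environments in which the right action depends on the percepts, they outlined a construction and left the details open. Their approach has since been realized experimentally \cite{Saggio}, and exponential improvements are known for specially structured tasks \cite{DLWT}.

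What does learning cost if the quantum exploration is charged too? Amplitude estimation gives regret $O(A\log T)$ for bandits with $A$ actions \cite{Wan}. For Markov decision processes, with coherent access to the transitions and their inverses, it gives regret polynomial in the size of the process and in $\log T$ \cite{Zhong,Ganguly}. Wan et al.\ \cite{Wan} asked whether the dependence on $T$ can be removed. Liu, Li and Lui \cite{LLL} proved that it cannot when the action of each epoch is chosen classically. Superposed actions have been used to identify a best action \cite{WYLC}. Their effect on regret is less clear, and the model of \cite{ADL} exempts the quantum phases from regret altogether.

In this work we charge every epoch, and show that the total cost of learning any finite Markovian epochal environment, given reversible quantum access, is bounded by a polynomial in its size. No epochs are exempt and no luck-favoring property is assumed. We then show that an exact record of the policies used, or a hidden state, rules out such a bound.

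\textit{Framework.--}
The environment is strictly epochal: it is re-set after $M$ steps. At each step it shows one of at most $S\ge2$ percepts, and the agent answers with one of $A\ge2$ actions. A percept together with its step number is a \emph{state}. Every epoch begins in the same state $s_1$ and ends with a reward $\lambda\in\{0,1\}$. The environment is \emph{Markovian} if the distribution of the next state, or of the final reward, depends only on the current state and action. These distributions are unknown and arbitrary. Rewards at every step can be reduced to this case (see the Appendix).

A policy $\pi$ assigns an action to each state. Let $V(\pi)$ be its probability of reward, and let $\Delta(\pi)=\max_{\pi'}V(\pi')-V(\pi)$. As in the stochastic setting of \cite{DTB}, the environment is implemented reversibly, and the agent receives the purification of its randomness. An epoch under policy $\pi$ is then a unitary $U_\pi$ with
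\begin{equation}
U_\pi\ket{0}=\sum_h\sqrt{P_\pi(h)}\,\ket{h}\ket{\phi_{\pi,h}}. \label{oracle}
\end{equation}
Here $P_\pi$ is the distribution of the history $h$ of one epoch. The unit vectors $\ket{\phi_{\pi,h}}$, and the action of $U_\pi$ on other inputs, are fixed but arbitrary and unknown. In each epoch the agent applies
\begin{equation}
U=\sum_\pi\ket{\pi}\bra{\pi}\otimes U_\pi\qquad\text{or}\qquad U^\dagger . \label{access}
\end{equation}
Between epochs it may perform any quantum operation, exactly and at no cost.

Let $p_t(\pi)$ be the weight of $\ket\pi$ in the policy register in epoch $t$, averaged over earlier measurement outcomes. Our figure of merit is
\begin{equation}
\Reg(T)=\sum_{t=1}^{T}\sum_\pi p_t(\pi)\,\Delta(\pi). \label{regret}
\end{equation}
Backward epochs cost as much as forward ones, so regret is never undone. For classically chosen policies, Eq.~(\ref{regret}) is the usual expected regret. In general it is a cost-weighted form of Las Vegas query complexity \cite{BY}.

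Testers give this quantity an operational meaning. If a tester inspects the policy in one unannounced, uniformly random epoch among the first $T$, the expected shortfall it finds is $\Reg(T)/T$. A tester can also watch all epochs. The \emph{tally tester of width $\sigma$} keeps a counter $n_\pi$ for each policy, initially in the uniform superposition of the integers $-\sigma,\dots,\sigma$. In each epoch it increments the counter selected by the policy register. The mean of its reading $\sum_\pi\Delta(\pi)n_\pi$ is exactly the regret of the tested interaction. For $\sigma\ge T^4$ this differs from the untested $\Reg(T)$ by at most $1$. For $\sigma=0$ the tester keeps an exact count.

\textit{An approach to bounded regret.--}
There are three obstacles. First, any verdict that an action is bad may be wrong, and a wrong verdict which is never revisited costs infinite regret. We revisit verdicts by interaction-free measurement \cite{EV,Kwiat,MJ,LinLin}. If the verdict is right, the bad action is used with very small amplitude, and infinitely many re-examinations have finite total cost.

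Second, a Markovian environment has exponentially many policies, and their shortfalls can be spread over exponentially many orders of magnitude. An agent which pays a fixed price whenever it doubles its precision therefore cannot have a polynomial bound. Our agent pays per \emph{discovery}. It discovers a transition probability, or the disadvantage of an action, when it first learns that number to small relative error. There are only polynomially many numbers to discover. This combines the distinction between known and unknown transitions \cite{KS,BT} with the variable-fixing idea of strongly polynomial optimization \cite{Tardos,Ye}.

Third, to examine a state the agent must travel there. The best route trades the chance of arriving against the reward lost on the way, and it changes with the precision sought. Moreover, routes are planned from estimates which may be wrong. We prove that one short list of routes serves all precisions. We also prove that whenever a wrong plan loses reward, a test along these routes detects it in a time inversely proportional to the loss.

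\textit{Application of the framework.--}
These ideas give our main result.

\begin{theorem}\label{main}
For all $S,A,M$ there is a quantum agent which, in every Markovian epochal environment of these sizes, under untested access of the form (\ref{access}), satisfies
\[
\Reg(\infty)=O\!\left(S^9A^3M^7\log(SAM)\right).
\]
The implied constant is universal.
\end{theorem}

In the sense of Eq.~(\ref{regret}), then, even an agent which knows the environment in advance gets only a bounded distance ahead. If $C$ denotes the bound, the total weight ever placed on policies with $\Delta(\pi)\ge\epsilon$ is at most $C/\epsilon$, for all $\epsilon$ at once.

The agent repeats four steps. Step 1: it holds a \emph{chart}, which lists the discovered transition probabilities and disadvantages and treats all others as zero. It picks a default policy with no discovered disadvantage. Step 2: from the chart it derives polynomially many testable \emph{claims}. If the worst claim is violated by an amount $v$, the default policy is within a polynomial multiple of $v$ of optimal. In particular it is exactly optimal if all claims hold. Step 3: the agent monitors the claims at ever finer precision, using interaction-free tests where direct ones would be costly. This step may last forever. Its expected regret is polynomial whether or not the chart is right. Step 4: after an alarm, the agent estimates the environment at the precision of that alarm and adds a discovery to the chart. If it finds none, an earlier measurement must have misled it, and it starts again with an empty chart.

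With probability at least $1/2$, a run which starts from the empty chart never restarts. The expected number of rounds is thus polynomial, which gives the theorem. The full proof is in the Appendix.

\textit{Scope and limits of the improvement.--}
The agent superposes policies only in its interaction-free tests. Without them it works under any tester which reads just the policy register, at the price of a failure probability. That price is unavoidable, even if the tester records only how often each policy was used, and not when.

\begin{theorem}\label{tally}
(a) For $0<\delta\le1/2$ there is an agent with access (\ref{access}) which chooses every policy $\pi_t$ classically and which, in every Markovian epochal environment, satisfies
\[
\sum_{t=1}^\infty\Delta(\pi_t)=O\!\left(S^9A^3M^7\log(SAM/\delta)\right)
\]
with probability at least $1-\delta$.

(b) Relative to the tally tester of width $0$, every agent has $\Reg(T)\ge c\log T-1$ in some environment with $M=1$ and $A=2$, where $c>0$ is universal.
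\end{theorem}

Taking $\delta=1/T$ in (a) shows that (b) has the right dependence on $T$. Classical bandit agents can also have bounded regret at fixed confidence, but their bounds diverge as the reward gaps close \cite{APS}. Part (b) extends the $T$-dependence in \cite{LLL} from classical choices to exact counting, by the same polynomial method.

One might suspect that Theorem \ref{main} holds for any class of environments which can be learned quickly. It does not.

\begin{theorem}\label{hidden}
For each $M$ there is a one-parameter family of epochal environments, with two actions and three hidden states per step, and with oracles of the form (\ref{oracle}), such that the following holds. An $\epsilon$-optimal policy can be found with probability $2/3$ in $O(1/\epsilon)$ epochs, uniformly in $M$. Yet for every untested agent and every $T$, some member of the family has
\[
\Reg(T)\ge c\min\{2^{M/2},\sqrt{\log T}\}-1,
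\]
where $c>0$ is universal.
\end{theorem}

This family is also a two-dimensional linear bandit. So the number of states and actions in Theorem \ref{main} cannot be replaced by a linear dimension.

\textit{Conclusions.--}
In Markovian epochal environments with reversible quantum access, the growth of the optimal expected regret depends on what is observed. It is $\sqrt T$ under classical interaction, $\log T$ when the policies are counted exactly, and bounded when they are not recorded. Our polynomial is large, and it improves on the logarithmic bounds only at very long times. What it establishes is that the lifetime cost of learning depends on the size of the environment and on none of the numbers in it. We leave open the optimal polynomial, and the effect of noise on the agent.

\begin{widetext}
\section*{Appendix}
Section \ref{tests} constructs the tests and the monitor, without using the Markov property. Section \ref{charts} introduces charts and their claims. Section \ref{agent} describes how charts are revised, and proves Theorems \ref{main} and \ref{tally}(a). Section \ref{limits} treats tally testers and proves the lower bounds. Section \ref{general} gives two extensions. All implied constants are universal, and $r\ge2$ is an integer confidence parameter fixed in Section \ref{agent}.

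\section{Testing claims at finite cost}\label{tests}

We use two standard facts.

(F1) The probability of an event of the history, under a given policy, can be estimated to within $u\le1$, with failure probability at most $2^{-r}$, in $O(r/u)$ epochs of that policy. This is amplitude estimation \cite{BHMT} followed by a median.

(F2) If a circuit succeeds with probability $\sin^2\varphi$, then $j$ rounds of amplitude amplification succeed with probability $\sin^2((2j+1)\varphi)$. For $j$ uniform in $\{0,\dots,m-1\}$ and $m\ge1/\sin2\varphi$, the average is at least $1/4$ \cite{BBHT,BHMT}.

A \emph{block} is an operation $U_\pi^\dagger GU_\pi$, where $G$ is a known unitary. It takes two epochs. Its inverse is a block, and it can be controlled by controlling $G$ alone. A \emph{statistic} is a number $q=\E_\pi f+\E_{\pi'}f'$, where $f,f'$ are known functions of the history with values in $[-2,2]$. We call $\pi,\pi'$ its policies.

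\begin{lemma}\label{null}
For a statistic $q$ and $0<\theta\le2$, there is a unitary circuit $\mathsf T(\theta)$, made of known gates and $O(r/\theta)$ blocks with the policies of $q$, whose output bit equals $1$ with probability at most $(16|q|/\theta)^{2r}$. If $|q|\ge\theta$, this probability is at least $1-2^{-r}$.
\end{lemma}

\begin{proof}
Let $G$ rotate an ancilla, conditioned on the history $h$, so that $\ket0$ keeps amplitude $f(h)/4$. Then $\bra0U_\pi^\dagger GU_\pi\ket0=\E_\pi f/4$. Select between this block and the one for $f'$ by a control qubit placed between two Hadamard gates. The all-zero outcome now has amplitude $q/8$, so $\sin\varphi=|q|/8\le1/2$.

Apply (F2) with $m=\lceil8/\theta\rceil\le10/\theta$ nine times, and accept if any attempt succeeds. The acceptance probability $p$ is at most $9(2m)^2q^2/64\le(8q/\theta)^2$. If $|q|\ge\theta$, then $\sin2\varphi\ge\theta/8$, so $1-p\le(3/4)^9<1/8$. Finally take the majority of $2r-1$ repetitions. It accepts with probability at most $(4p)^r$ and rejects with probability at most $(4(1-p))^r$. All random choices and logical operations can be made coherently.
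\end{proof}

The next lemma is a form of counterfactual computation \cite{MJ,LinLin}, in which the idle branch plays a default policy.

\begin{lemma}\label{quiet}
Let $C$ be a circuit of known gates and blocks which takes $\tau$ epochs and outputs $1$ with probability $p$. For any policy $\pi_0$ and integer $m\ge1$ there is a procedure, the \emph{quiet run} of $C$, which takes $4m\tau$ epochs and outputs $1$ with probability $p$. It uses only $\pi_0$ and the policies of $C$. In each epoch the weight outside $\pi_0$ is at most $p+m^{-2}$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto output $1$, and put $R=C^\dagger(2\Pi-1)C$. The initial state of $C$ has weight $p$ in the $+1$ eigenspace of $R$ and the rest in the $-1$ eigenspace. Take a control qubit in state $\ket0$. Repeat $2m$ times: rotate it by $\pi/(4m)$, then apply $R$ controlled on it. Output the result of measuring this qubit.

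To implement a controlled block, set the policy register to the block's policy if the control is $1$, and to $\pi_0$ if it is $0$. Apply $U$, the controlled $G$, and $U^\dagger$, and clear the policy register. On the branch with control $0$ this is the identity.

On the $+1$ eigenspace the rotations add up, and the control ends in $\ket1$. On the $-1$ eigenspace each rotation is followed by a Pauli $Z$. Every second rotation then returns the control to $\ket0$, and its weight on $\ket1$ never exceeds $\sin^2(\pi/(4m))\le m^{-2}$. The two components are orthogonal, and the weight on $\ket 1$ does not change during a controlled $R$.
\end{proof}

A \emph{claim} is a statistic $q$ together with a tolerance $\theta\in[0,1]$. It asserts that $|q|\le\theta$. For a list of $J$ claims, the \emph{violation} is
\[
v=\max_{(q,\theta)}\ \max\{|q|-\theta,0\}\le4 .
\]
The \emph{monitor} of the list, with default policy $\pi_0$, proceeds in stages $j=0,1,\dots$, with $\epsilon_j=2^{-j}$. In stage $j$ it treats each claim in turn. Let $k$ be the number of indices $i\le j$ with $\epsilon_i<\theta$.
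\begin{enumerate}
\item If $k=0$, it runs $\mathsf T(\theta+\epsilon_j)$.
\item If $k=1$, it runs $\mathsf T(\theta)$.
\item If $k\ge2$, it makes a quiet run, with $m=k^3$, of the majority of $2k-1$ copies of $\mathsf T(\theta)$.
\end{enumerate}
The first output $1$ stops the monitor with an \emph{alarm at level} $\epsilon=\epsilon_j$. The alarm is \emph{false} if the claim which raised it has $|q|<(\theta+\epsilon)/64$. The \emph{plain monitor} replaces case 3 by one epoch of $\pi_0$, so it chooses all policies classically. If $v=0$ we read $v/\epsilon$ as $0$, whether or not there is an alarm.

\begin{lemma}\label{monitor}
Suppose that $\Delta(\pi_0)\le\kappa v$, and that the policies of each claim $(q,\theta)$ have $\Delta\le\kappa(v+\theta)$.
\begin{enumerate}
\item[(i)] The expected regret of the monitor, over its possibly infinite duration, is $O(\kappa Jr)$. Moreover $\E[v/\epsilon]\le8$.
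\item[(ii)] Either monitor raises a false alarm with probability at most $10J4^{-r}$.
\item[(iii)] Except with probability $2^{-r}$, the plain monitor has regret $O(\kappa Jr)$ and $v/\epsilon\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $k\ge1$, then $\theta>2^{k-1}\epsilon_j$, so the test takes $O(k^4r/\theta)=O(r/\epsilon_j)$ epochs. The bound $O(r/\epsilon_j)$ also holds for $k=0$. An alarm at level $\epsilon$ therefore comes within $O(Jr/\epsilon)$ epochs. In any epoch the regret is at most $\kappa v$, plus $\kappa\theta$ times the weight outside $\pi_0$. We bound the two parts separately.

The first part vanishes if $v=0$. Otherwise let $j_0$ be the first stage with $\epsilon_{j_0}\le v$, so that $2^{j_0}\le4/v$. From this stage on, the worst claim has $|q|\ge\theta+\epsilon_j$, and each of its tests outputs $1$ with probability at least $3/4$. Hence $\E[1/\epsilon]\le2^{j_0}\sum_{i\ge0}2^i4^{-i}\le8/v$. The first part is thus $O(\kappa Jr)$ in expectation.

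For the second part fix a claim with $\theta>0$. It suffices to show that its tests put total expected weight $O(r/\theta)$ outside $\pi_0$. Cases 1 and 2 together last $O(r/\theta)$ epochs, by a geometric sum. Let $p_k$ be the acceptance probability of the majority of $2k-1$ copies of $\mathsf T(\theta)$. The test with index $k$ is reached with probability at most $\prod_{1\le i<k}(1-p_i)$. By Lemma \ref{quiet}, case 3 contributes at most
\[
O(r/\theta)\sum_{k\ge2}k^4\,(p_k+k^{-6})\prod_{1\le i<k}(1-p_i).
\]
The terms with $k^{-6}$ sum to $O(1)$. So do the others if $p_1\ge1/2$, since then all $p_k\ge1/2$. Otherwise write $p_1=1/2-y$ and put $k_0=1/(64y^2)$. Comparing with fair coins by Pinsker's inequality gives $p_k\ge1/2-2y\sqrt k\ge1/4$ for $k\le k_0$. Hoeffding's inequality gives $p_k\le\exp(-k/(32k_0))$ for all $k$. Hence
\[
\sum_kk^4p_k\prod_{1\le i<k}(1-p_i)\le\sum_kk^4(3/4)^{k-1}+(3/4)^{\lfloor k_0\rfloor}\,O\!\left((1+k_0)^5\right)=O(1).
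\]

(ii) Fix a claim. An alarm in case 1 can be false only if $|q|<\epsilon_j/32$. It has probability at most $(16|q|/\epsilon_j)^{2r}$, and these numbers sum, over such $j$, to at most $2\cdot4^{-r}$. An alarm in case 2 or 3 can be false only if $|q|<\theta/32$. Then $p_1\le4^{-r}$, and $\sum_kp_k\le\sum_k(4p_1)^k\le8\cdot4^{-r}$.

(iii) Let $v>0$. At stage $j_0$ the worst claim is either in case 1, or its case 2 test falls in that stage or an earlier one. The test in question outputs $1$ except with probability $2^{-r}$. If it does, $1/\epsilon\le2^{j_0}\le4/v$. On this event, or if $v=0$, the bounds used in (i) for the first part and for cases 1 and 2 hold with certainty.
\end{proof}

\section{Charts of Markovian environments}\label{charts}

We regard the two reward values as terminal states at step $M+1$. A \emph{pair} is a nonterminal state with an action, $z=(s,a)$, and $P(s'|z)$ is its transition probability. There are at most $SAM$ pairs, and a policy uses at most $SM$ of them. Let $V^\pi(s)$ be the probability of reward from $s$ under $\pi$. Let $Q^\pi(z)$ be that probability when $z$ is played first and $\pi$ is followed afterwards. Write $V^*,Q^*$ for the optimal values. The \emph{gap} of $z$ is $g_z=V^*(s)-Q^*(z)\in[0,1]$.

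\begin{definition}
A \emph{chart} consists of numbers $\hat P(s'|z)\ge0$ with $\sum_{s'}\hat P(s'|z)\le1$, numbers $\hat g_z\in[0,1]$, and a default policy $\pi_0$. A transition is \emph{charted} if $\hat P(s'|z)>0$. A pair is \emph{live} if $\hat g_z=0$, and a policy is live if all its pairs are. We require $\pi_0$ to be live.
\end{definition}

Nothing in this section assumes that the chart resembles the environment.

Let $\hat d^\pi(s)$ and $\hat d^\pi(z)$ be the probabilities of visiting $s$ and $z$ under $\pi$, computed with $\hat P$ in place of $P$. Let $\hat d^\pi(\cdot|z)$ be the same for a path which starts with $z$ and then follows $\pi$, with $\hat d^\pi(z|z)=1$. The \emph{predicted loss} of $\pi$ is
\[
\hat\Delta(\pi)=\sum_z\hat d^\pi(z)\,\hat g_z\le M .
\]
A nonterminal state $s$, and each of its pairs, is \emph{reachable} if $\hat d^\pi(s)>0$ for some $\pi$. A \emph{route} to $s$ is a policy which agrees with $\pi_0$ from the step of $s$ onwards. For reachable $z=(s,a)$ and $\epsilon\ge0$ define
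\[
x_s(\epsilon)=\min_\rho\frac{\epsilon+\hat\Delta(\rho)}{\hat d^\rho(s)},\qquad x_z(\epsilon)=x_s(\epsilon)+\hat g_z ,
\]
where $\rho$ ranges over routes to $s$ with $\hat d^\rho(s)>0$. Informally, $x_z(\epsilon)$ is how much unexpected reward $z$ would have to offer for some policy to gain $\epsilon$.

For fixed $\epsilon$, every policy $\pi$ and every live policy $\pi'$, we have
\begin{align}
\hat d^\pi(z)\,x_z&\le\epsilon+\hat\Delta(\pi), \label{K1}\\
\hat d^{\pi'}(z'|z)\,x_{z'}&\le x_z . \label{K2}
\end{align}
For (\ref{K1}), suppose $\hat d^\pi(z)>0$, and replace $\pi$ by $\pi_0$ from the step of $s$ onwards. The resulting route $\rho$ has $\hat d^\rho(s)=\hat d^\pi(z)$ and $\hat\Delta(\rho)+\hat d^\pi(z)\hat g_z\le\hat\Delta(\pi)$. For (\ref{K2}), take a route $\rho$ attaining $x_s$, and put $d=\hat d^\rho(s)$. Let $\pi$ follow $\rho$ before the step of $s$, play $a$ at $s$, and follow $\pi'$ everywhere else. Then $\epsilon+\hat\Delta(\pi)=dx_z$ and $\hat d^\pi(z')\ge d\,\hat d^{\pi'}(z'|z)$. Now apply (\ref{K1}) at $z'$.

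\subsection{Few routes serve all precisions}

The minimizing route depends on $\epsilon$. Parametric problems of this kind can have superpolynomially many exact solutions, as happens for shortest paths \cite{MS}. Up to a constant factor, however, few routes suffice. The statement is similar in spirit to bounds on straight-line complexity in linear programming \cite{ADLNV}.

\begin{lemma}\label{routes}
For each reachable $s$ there is a list of at most $9SAM$ routes, each with $\hat d^\rho(s)>0$, such that for every $\epsilon\ge0$ some listed $\rho$ satisfies $\epsilon+\hat\Delta(\rho)\le4\,\hat d^\rho(s)\,x_s(\epsilon)$.
\end{lemma}

\begin{proof}
For $k\in\mathbb Z$, offer a bonus $2^k$ for reaching $s$. Put $W_k(s)=2^k$, and $W_k=0$ at the other states of that step. At earlier steps put
\[
B_k(z)=\sum_{u'}\hat P(u'|z)W_k(u'),\qquad W_k(u)=\max_{z=(u,a)}\left(B_k(z)-\hat g_z\right).
\]
Thus $W_k(u)$ is the largest value, starting from $u$, of the expected bonus minus the predicted loss. Since $\pi_0$ is live, $W_k\ge0$. Since losses are nonnegative, $W_{k+1}\ge2W_k$, and so $B_{k+1}\ge2B_k$.

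Let $\rho_k$ be a route which takes maximizing actions, and put $d_k=\hat d^{\rho_k}(s)$ and $D_k=\hat\Delta(\rho_k)$. If $\rho_k$ uses $z$ before the step of $s$, then $\hat g_z\le B_k(z)$ because $W_k\ge0$. Also $B_k(z)\le2^k\hat d^{\rho_k}(s|z)$, so $\hat d^{\rho_k}(z)B_k(z)\le2^kd_k$. Consequently
\begin{equation}
\sum_{k:\,d_k>0}\frac{D_k}{2^kd_k}\le\sum_z\ \sum_{k:\,0<\hat g_z\le B_k(z)}\frac{\hat g_z}{B_k(z)}\le2SAM, \label{geometric}
\end{equation}
as the terms of each inner sum are at most $1$ and at least halve from one $k$ to the next.

The optimality of $\rho_k$ and $\rho_{k+1}$ gives
\[
2^k(d_{k+1}-d_k)\le D_{k+1}-D_k\le2^{k+1}(d_{k+1}-d_k).
\]
So $d_k$ and $D_k$ are nondecreasing, and equal values of $d_k$ have equal values of $D_k$. If $d_{k+1}>0$, the left inequality also gives $1-d_k/d_{k+1}\le2D_{k+1}/(2^{k+1}d_{k+1})$. By (\ref{geometric}), the numbers $1-d_k/d_{k+1}$ sum to at most $4SAM$.

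The $d_k$ take finitely many values, and are positive for large $k$. List one $\rho_k$ with the least positive value. Then repeatedly list the first route whose value is at least twice that of the last listed one. Each doubling uses at least $1/2$ of the sum above, because $\sum_i(1-y_i)\ge1-\prod_iy_i$ for $y_i\in[0,1]$. The list therefore has at most $8SAM+1$ members. For each $k$ with $d_k>0$, it contains a route $\rho$ with $\hat d^\rho(s)\ge d_k/2$ and $\hat\Delta(\rho)\le D_k$.

Now let $2^k>x_s(\epsilon)$. Comparing $\rho_k$ with a route attaining $x_s(\epsilon)$ gives $2^kd_k-D_k>\epsilon$. Hence $d_k>0$, and some listed route has $(\epsilon+\hat\Delta(\rho))/\hat d^\rho(s)<2^{k+1}$. If $x_s(\epsilon)>0$, choose $k$ with $2^k\le2x_s(\epsilon)$. If $x_s(\epsilon)=0$, let $k\to-\infty$ and use that the list is finite.
\end{proof}

\subsection{The claims of a chart}

A \emph{probe} of a reachable pair $z=(s,a)$ consists of a route $\rho$ to $s$ with $\hat d^\rho(s)>0$, and the policy $\pi$ obtained from $\rho$ by playing $a$ at $s$. For a probe we write
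\[
d=\hat d^\rho(s),\qquad D=\hat\Delta(\pi)=\hat\Delta(\rho)+d\hat g_z .
\]
Let $F$ be the event that the history reaches $s$ through charted transitions only. Let $w$ be its true probability, which is the same under $\rho$ and $\pi$. Put
\[
\gamma_z=V^{\pi_0}(s)-Q^{\pi_0}(z),\qquad\alpha=\frac1{16M},\qquad\eta=\frac1{128S^2M}.
\]
For every probe whose route is listed in Lemma \ref{routes}, the chart makes the claims
\begin{align}
|w-d|&\le d/4+\eta D, \label{C1}\\
\left|w\,(P(s'|z)-\hat P(s'|z))\right|&\le\alpha d\hat P(s'|z)+\eta D\qquad\text{for each }s', \label{C2}\\
|w\,(\gamma_z-\hat g_z)|&\le\alpha d\hat g_z+\eta D. \label{C3}
\end{align}
By the Markov property, the quantities inside the absolute values are the statistics
\[
\E_\pi[1_F-d],\qquad\E_\pi[1_F(1_{s'}-\hat P(s'|z))],\qquad\E_\rho[1_F\lambda]-\E_\pi[1_F(\lambda+\hat g_z)],
\]
where $1_{s'}$ indicates a visit to $s'$. Each tolerance lies in $[\eta D,1]$. There are $J=O(S^3A^2M^2)$ claims.

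\begin{lemma}\label{sound}
Let $v$ be the violation of the claims of any chart. Then every policy satisfies $\Delta(\pi)\le3\hat\Delta(\pi)+v/\eta$. In particular, the hypothesis of Lemma \ref{monitor} holds with $\kappa=3/\eta$.
\end{lemma}

\begin{proof}
Put $\epsilon=v/\eta$ and $x_z=x_z(\epsilon)$. By Lemma \ref{routes}, each reachable $z$ has a listed probe with $\epsilon+D\le4dx_z$, that is, $v+\eta D\le4\eta dx_z$. We deduce
\begin{equation}
|P(s'|z)-\hat P(s'|z)|\le2\alpha\hat P(s'|z)+16\eta x_z,\qquad|\gamma_z-\hat g_z|\le2\alpha\hat g_z+32\eta x_z. \label{local}
\end{equation}
If $\eta x_z>1/16$ this is trivial, since the left sides are at most $1$ and $2$. Otherwise we use that (\ref{C1})--(\ref{C3}) hold with $v$ added on the right. The first gives $w\ge d/2$, and dividing the other two by $w$ gives (\ref{local}).

By (\ref{local}) there are numbers $P'(s'|z)$ and $g'_z$, within factors $1\pm2\alpha$ of $\hat P(s'|z)$ and $\hat g_z$, such that $|P-P'|\le16\eta x_z$ and $|\gamma_z-g'_z|\le32\eta x_z$. Fix $\pi$, and put $L(s)=V^{\pi_0}(s)-V^\pi(s)\in[-1,1]$. This vanishes at terminal states. For reachable $z=(s,\pi(s))$,
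\[
L(s)=\gamma_z+\sum_{s'}P(s'|z)L(s')=g'_z+\sum_{s'}P'(s'|z)L(s')+e_z,\qquad|e_z|\le32S\eta x_z .
\]
Let $d'(z)$ be the visit weights of $\pi$ computed with $P'$. They vanish on unreachable pairs. Iterating the last equation gives $L(s_1)=\sum_zd'(z)(g'_z+e_z)$.

Since $(1\pm2\alpha)^M\in[1/2,2]$, we have $d'(z)\le2\hat d^\pi(z)$, and $\sum_zd'(z)g'_z$ lies between $\hat\Delta(\pi)/2$ and $2\hat\Delta(\pi)$. By (\ref{K1}),
\[
\sum_zd'(z)|e_z|\le64S\eta\cdot SM\,(\epsilon+\hat\Delta(\pi))=(\epsilon+\hat\Delta(\pi))/2 .
\]
Hence $-\epsilon/2\le V(\pi_0)-V(\pi)\le3\hat\Delta(\pi)+\epsilon/2$. The left inequality, applied to an optimal policy, gives $\Delta(\pi_0)\le\epsilon/2$. Adding the right inequality proves the bound. For the last statement, note that $\hat\Delta(\pi_0)=0$, and that the policies of a claim have $\hat\Delta\le D\le\theta/\eta$.
\end{proof}

\section{Discoveries and the complete agent}\label{agent}

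We use the following constants, which depend only on the size of the environment:
\[
\zeta=\frac{\alpha}{128},\qquad b_2=\frac{\eta}{1000SM},\qquad b_1=\frac{\zeta b_2}{16S^2M},\qquad\xi=\frac{\zeta b_1}4,\qquad N=SAM(S+1).
\]
Thus $1/\xi=O(S^5M^5)$. The \emph{entries} of a chart are the numbers $\hat P(s'|z)$ and $\hat g_z$, and there are at most $N$ of them.

\begin{definition}
A chart is \emph{correct} if each nonzero entry $\hat y$ satisfies $\hat y\le y\le(1+\zeta)\hat y$, where $y$ is the corresponding true value $P(s'|z)$ or $g_z$.
\end{definition}

The empty chart, whose entries are all zero, is correct. In a correct chart every optimal action is live, and every probe satisfies
\begin{equation}
d\le w\le(1+\zeta)^Md\le(1+2M\zeta)d\le2d. \label{reach}
\end{equation}

New entries are made by the following \emph{entry rule}. Suppose $\tilde y$ estimates $y$ with nominal error $u>0$. If $\tilde y\ge3u/\zeta$, enter $\hat y=\tilde y-u$. Provided $|\tilde y-y|\le u$, this entry is positive and correct, since $2u\le\zeta\hat y$. Under the same proviso, if the rule makes no entry then $y\le4u/\zeta$.

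\subsection{Revision after an alarm}

After an alarm at level $\epsilon$, put $\epsilon'=\epsilon/\eta$. In this subsection $x_z=x_z(\epsilon')$, which is positive. The \emph{revision} proceeds as follows, and stops as soon as it makes an entry.
\begin{enumerate}
\item For each reachable $z$, take a probe with $\epsilon'+D=dx_z$. By (F1), estimate $w$ and each $w_{s'}=wP(s'|z)$ to within $\xi dx_z/2$. Put $\tilde P(s'|z)=\tilde w_{s'}/\max\{\tilde w,d\}$.
\item Apply the entry rule to $\tilde P(s'|z)$, with $u=\xi x_z$, for the uncharted transitions of reachable pairs.
\item Let $\bar P$ be $\tilde P$ clipped to the interval $[\hat P,(1+\zeta)\hat P]$. Put $\bar V=\lambda$ at the terminal states. On reachable states compute, backwards,
\[
\bar Q(z)=\sum_{s'}\bar P(s'|z)\bar V(s'),\qquad\bar V(s)=\max_{(s,a)\text{ live}}\bar Q(s,a).
\]
For the reachable live pairs, apply the entry rule to the estimate $\bar V(s)-\bar Q(z)$ of $g_z$, with $u=\zeta b_2x_z/4$.
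\end{enumerate}
After an entry, $\pi_0$ is replaced by any live policy. The revision \emph{fails} if it makes no entry, or if the result is not a chart.

\begin{lemma}\label{revise}
(i) For any chart with violation $v$, the revision has regret $O(Nr\xi^{-1}(1+v/\epsilon))$.

(ii) Suppose the chart is correct and the alarm is not false. Then, except with probability $N2^{-r}$, the revision does not fail and yields a correct chart.
\end{lemma}

\begin{proof}
(i) There are at most $N$ estimates. Since $\xi(\epsilon'+D)\le1$, each takes $O(r/(\xi(\epsilon'+D)))$ epochs. By Lemma \ref{sound}, each such epoch costs at most $3D+v/\eta=3D+(v/\epsilon)\epsilon'$.

(ii) Except with probability $N2^{-r}$ all estimates have the requested accuracy, and we assume so. Since $w\ge d$, the number $\max\{\tilde w,d\}$ is at least as close to $w$ as $\tilde w$ is. It follows that $|\tilde P(s'|z)-P(s'|z)|\le\xi x_z$. So an entry made in step 2 is correct. If there is none, then
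\begin{equation}
P(s'|z)\le b_1x_z\qquad\text{for all uncharted transitions of reachable pairs.} \label{smallP}
\end{equation}

Assume (\ref{smallP}). Then $|\bar P-P|\le b_1x_z$ on all transitions of reachable pairs, because clipping can only improve the estimate of a charted one. For a live policy $\pi$, let $\bar Q^\pi$ and $\bar d^\pi$ be computed with $\bar P$, so that $\bar d^\pi\le2\hat d^\pi$. Subtracting the recursions for $Q^\pi$ and $\bar Q^\pi$, and using (\ref{K2}), gives
\[
|Q^\pi(z)-\bar Q^\pi(z)|=\Big|\sum_{z'}\bar d^\pi(z'|z)\sum_{s'}(P-\bar P)(s'|z')\,V^\pi(s')\Big|\le2S^2Mb_1x_z .
\]
The maxima of $Q^\pi(z)$ and $\bar Q^\pi(z)$ over live policies are $Q^*(z)$ and $\bar Q(z)$, since optimal actions are live. All live pairs at $s$ have $x_z=x_s$. Hence for live $z$ the estimate of $g_z$ has error at most $4S^2Mb_1x_z=\zeta b_2x_z/4$. So an entry made in step 3 is correct. If there is none, then
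\begin{equation}
g_z\le b_2x_z\qquad\text{for all reachable live pairs.} \label{smallg}
\end{equation}
Correct entries never exceed the true values, so they always form a chart.

It remains to show that (\ref{smallP}) and (\ref{smallg}) together force $|q|<(\theta+\epsilon)/64$ for every claim, which would make the alarm false. Fix a listed probe of $z=(s,a)$. Besides (\ref{reach}) and $2\zeta=\alpha/64$, we use that (\ref{K1}) gives
\[
\eta\,dx_z\le\eta D+\epsilon .
\]
For (\ref{C1}), $|q|\le2M\zeta d<d/256$. For (\ref{C2}) on a charted transition, $|q|\le2\zeta d\hat P(s'|z)\le\theta/64$. On an uncharted one, $|q|\le2b_1dx_z<(\eta D+\epsilon)/64$.

For (\ref{C3}) put $\ell(u)=V^*(u)-V^{\pi_0}(u)\in[0,1]$ for each state $u$. Then
\[
\gamma_z-g_z=\sum_uP(u|z)\ell(u)-\ell(s),\qquad\ell(u)=g_{z'}+\sum_{u'}P(u'|z')\ell(u')\quad\text{for }z'=(u,\pi_0(u)).
\]
Iterate the second identity along charted transitions, where $P\le(1+\zeta)\hat P$, and bound $\ell$ by $1$ after any uncharted transition. By (\ref{smallP}), (\ref{smallg}) and (\ref{K2}),
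\[
\sum_uP(u|z)\ell(u)\le2\sum_{z'}\hat d^{\pi_0}(z'|z)\,(b_2+Sb_1)\,x_{z'}\le4SMb_2x_z .
\]
Starting from the pair $(s,\pi_0(s))$ gives, in the same way, $\ell(s)\le4SMb_2x_s\le4SMb_2x_z$. Both quantities are nonnegative, so $|\gamma_z-g_z|\le4SMb_2x_z$. Also $|g_z-\hat g_z|\le\zeta\hat g_z+b_2x_z$, by (\ref{smallg}) if $z$ is live and by correctness otherwise. Therefore
\[
|q|\le2d\,(\zeta\hat g_z+5SMb_2x_z)\le\frac{\alpha d\hat g_z}{64}+\frac{\eta D+\epsilon}{100}<\frac{\theta+\epsilon}{64}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{tally}(a)}

The agent begins with the empty chart. In each \emph{round} it monitors the claims of its chart until an alarm, if one ever comes, and then performs the revision. If the revision fails, the agent returns to the empty chart. We call the period from an empty chart to the next failure a \emph{life}. Each revision which does not fail makes a zero entry positive, so a life has at most $N+1$ rounds.

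Let $J=O(S^3A^2M^2)$ bound the number of claims of every chart. Choose $r=O(\log(SAM/\delta))$ such that
\[
(N+1)(10J+N+1)\,2^{-r}\le\delta .
\]

For Theorem \ref{main} take $\delta=1/2$. Condition on all outcomes before a round. Whatever the chart is, Lemmas \ref{sound}, \ref{monitor}(i) and \ref{revise}(i) bound the expected regret of the round by
\[
O(Jr/\eta)+O(Nr/\xi)=O(S^7A^2M^6r).
\]
This includes the possibility that the round never ends. By Lemmas \ref{monitor}(ii) and \ref{revise}(ii) and a union bound, a life keeps a correct chart and never fails with probability at least $1/2$, independently of earlier lives. The expected number of rounds is therefore at most $2(N+1)$. All terms of Eq.~(\ref{regret}) are nonnegative, so we may sum them round by round. This gives
\[
\Reg(\infty)=O(N\,S^7A^2M^6r)=O\!\left(S^9A^3M^7\log(SAM)\right).
\]

For Theorem \ref{tally}(a) use the plain monitor, so that all policies are classical. By the same union bound, with probability at least $1-\delta$ the first life never fails, and the conclusion of Lemma \ref{monitor}(iii) holds in each of its rounds. On this event there are at most $N+1$ rounds, each with regret $O(S^7A^2M^6r)$. \qed

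\section{Testers and lower bounds}\label{limits}

In this section we defer all measurements of the agent, so that the joint state is pure. The choice between $U$ and $U^\dagger$ is then controlled by a qubit of the agent.

\subsection{Tally testers}

The reading $\sum_\pi\Delta(\pi)n_\pi$ initially has mean zero. In epoch $t$ the tester raises its mean by $\sum_\pi p_t(\pi)\Delta(\pi)$, and nothing else acts on the counters. So the mean reading is the regret of the tested interaction. For $\sigma\ge1$, one increment moves the initial state of a counter by at most $\sigma^{-1/2}$ in norm. By a telescoping sum, the tested and untested joint states stay within $T\sigma^{-1/2}$ during the first $T$ epochs. The two regrets thus differ by at most $T^2\sigma^{-1/2}$, as stated in the main text.

\begin{proof}[Proof of Theorem \ref{tally}(b)]
Let action $0$ rotate a reward qubit by $\pi/4$, and action $1$ by an unknown angle $\omega$. Their reward probabilities are $1/2$ and $\sin^2\omega$. Let $R\ge1$ be an integer which bounds $\Reg(T)$ for all $\omega$, and let $n$ be the final count of action $1$.

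Each use of action $1$ multiplies by a matrix linear in $\cos\omega$ and $\sin\omega$, and raises the count by one. So the component of the final state with count $n$ has amplitudes which are trigonometric polynomials of degree at most $n$. Hence $p(\omega)=\Pr[n\le4R]$ is a trigonometric polynomial of degree at most $8R$.

At $\omega=0$ the regret is $\E[n]/2$, so $p(0)\ge1/2$. For $\omega\in[\pi/3,2\pi/3]$ the regret is at least $\E[T-n]/4$. We may assume $4R\le T/2$, and then $p(\omega)\le8R/T$ on this interval.

Substitute $u=\tan((\omega-\pi/2)/2)$. Then $(1+u^2)^{8R}p$ is a polynomial in $u$ of degree at most $16R$. The interval covers $|u|\le1/4$, and $\omega=0$ corresponds to $u=-1$. By the extremal growth of Chebyshev polynomials, a real polynomial of degree at most $m$ is, in absolute value, at most $8^m$ times larger at $-1$ than its maximum on $[-1/4,1/4]$. Hence $1/2\le8^{16R}\cdot8R/T$, and $R=\Omega(\log T)$.
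\end{proof}

\subsection{Hidden states}

\begin{proof}[Proof of Theorem \ref{hidden}]
The percepts carry no information until the final reward. A policy is thus a string of $M$ binary actions, which we read as an integer $k\in\{0,\dots,K-1\}$ with $K=2^M$. Put $y_k=2^{-k}$.

The hidden state is initially uniform on $\{1,2\}$. At step $i$, action $1$ keeps hidden state $b\in\{1,2\}$ with probability $2^{-b2^{i-1}}$, and otherwise moves it to the absorbing state $0$. Action $0$ changes nothing. The final reward probabilities in the states $0,1,2$ are $1/2$, $(1+\nu)/2$ and $1/4$, where $\nu\in[0,1]$ is unknown. Therefore
\[
V_\nu(k)=\tfrac12+\tfrac18\left(2\nu y_k-y_k^2\right)\in\left[\tfrac38,\tfrac58\right].
\]
This is linear in the vector $(1,\nu)$. We let $U_k$ rotate a reward qubit by $\arcsin\sqrt{V_\nu(k)}$, as the rest of the history is determined by $k$. Estimating $V_\nu(0)$ by (F1) gives $\nu$ to within $\epsilon$, and hence an $\epsilon$-optimal policy, in $O(1/\epsilon)$ epochs.

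Let $R\ge1$ be an integer which bounds $\Reg(T)$ for all $\nu$. Put $T_j=128R4^j$ for $j\ge0$, and $T_{-1}=0$. Let $m$ be the number of indices $j\in\{0,\dots,K-2\}$ with $T_j\le T$. Fix $j<m$, and compare $\nu=0$ with $\nu=y_j$.

For $\nu=y_j$, every policy other than $j$ has $\Delta\ge4^{-j}/32$. For $\nu=0$, policy $j$ has $\Delta\ge4^{-j}/32$. Summed over all epochs, the weight outside $j$ in the first case plus the weight on $j$ in the second is at most $64R4^j=T_j/2$. So in some epoch $t\le T_j$ the two policy distributions have total variation distance at least $1/2$. The two joint states are then at least $1/2$ apart in norm.

On policy $k$ the two oracles, and their inverses, differ by at most $y_jy_k/2$ in norm. Let $u_t=\sum_kp_t(k)y_k^2$, computed for $\nu=0$, and let $\mu_i$ be the sum of $u_t$ over $T_{i-1}<t\le T_i$. Replacing the oracle one epoch at a time \cite{BBBV} gives
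\[
\frac12\le\frac{2^{-j}}2\sum_{t\le T_j}\sqrt{u_t}\le\frac{\sqrt{128R}}2\sum_{i=0}^j2^{i-j}\sqrt{\mu_i}.
\]
By the Cauchy--Schwarz inequality, $1\le256R\sum_{i\le j}2^{i-j}\mu_i$. Summing over $j<m$ gives $m\le512R\sum_{i<m}\mu_i$.

For $\nu=0$ we have $y_k^2=8\Delta(k)+4^{-(K-1)}$. Hence $\sum_{i<m}\mu_i\le8R+T_{m-1}4^{-(K-1)}\le40R$, and $R^2=\Omega(m)$. Finally, either $R>\sqrt T$, or $m\ge\min\{K-1,\log_4(\sqrt T/128)\}$. Since $R\ge1$, both cases give $R=\Omega(\min\{2^{M/2},\sqrt{\log T}\})$.
\end{proof}

\section{Generalizations}\label{general}

Both extensions below enlarge the state. They assume the access (\ref{access}) for policies which read the enlarged state. This is available when the individual steps of the environment can be run forwards and backwards.

Suppose a binary reward is shown after every step. The agent appends the running total to the state, and at the end of the epoch coherently draws a bit $\lambda$ whose mean is the total divided by $M$. This gives a Markovian environment with at most $S(M+1)$ states per step, whose values are the original ones divided by $M$. Theorems \ref{main} and \ref{tally}(a) therefore hold for per-step rewards, with a larger power of $M$.

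Any strictly epochal environment becomes Markovian if the history within the epoch is taken as the state. This includes the stochastic environments with structural dependence of \cite{DTB}. All such environments thus have lifetime regret bounded in terms of $S$, $A$ and $M$ alone, by Theorem \ref{main} with $S$ replaced by $(SA)^M$. Theorem \ref{hidden} shows that in this generality the exponential dependence on $M$ cannot be avoided, even in families which are easy to learn.

\end{widetext}

\end{document}
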